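# Level statistics determine every finite network of critically coupled GUE blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal model of a quantum glass consists of finitely many GUE blocks, or sectors, joined by weak Gaussian couplings. We allow arbitrary relative sector sizes and an arbitrary network of coupling strengths, scaled so that the escape times are of the order of the Heisenberg time. We prove that the limiting local eigenvalue process at a bulk energy determines the number of sectors, their relative sizes and all couplings between them, up to relabeling. No genericity assumption is needed, so the result covers equal sectors on cospectral or strongly regular graphs. Within any compact range of parameters, the network can be estimated consistently from the eigenvalues of one large matrix. The proof uses correlation functions of all orders. Their singularities at the Heisenberg times of subnetworks generate a vertex algebra, and a monodromy argument in this algebra tells the sectors apart.

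## 1 Introduction

The fine-scale level correlations of a chaotic Hamiltonian are expected to retain nothing about it except its symmetry class. A glass is different. Its Hilbert space splits into sectors that mix rapidly, and the slow tunneling between them leaves a trace in the spectrum. We ask how much of the sector structure can be recovered from this trace.

Barney, Winer, Baldwin, Swingle and Galitski [1] modeled such a system by the block Rosenzweig–Porter (BRP) ensemble, in which equal sectors are coupled uniformly. Related symmetry-breaking ensembles appear in [2,3]. Ref. [1] singles out the regime where the Thouless and Heisenberg times are comparable, and proposes the study of less uniform sector structures. We work in that regime and take

$$H=\bigoplus_{i=1}^P A^{(i)}+\frac1N V. \tag{1}$$

The $A^{(i)}$ are independent GUE matrices of sizes $M_i$, with entries of variance $1/M_i$. The number $P$ is fixed, $\sum_iM_i=N$, and $M_i/N\to w_i>0$. The matrix $V$ is an independent GUE matrix with entries of unit variance whose $(i,j)$ block has been multiplied by $\lambda_{ij}=\lambda_{ji}\ge0$. Equal sizes and equal $\lambda_{ij}$ give the BRP model at $\gamma=2$.

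Fix $E\in(-2,2)$, let $p=\sqrt{4-E^2}/2\pi$, and unfold by setting

$$\mathcal H=Np\,(H-E),\qquad \Lambda_{ij}=p\lambda_{ij},\qquad g_{ij}=4\pi^2\Lambda_{ij}^2w_iw_j\quad(i\ne j). \tag{2}$$

In units of the Heisenberg time, $g_{ij}/w_i$ is the golden-rule rate from sector $i$ to sector $j$. We call $(P,w,g)$ the *network*.

For large $g$, the hydrodynamic ramp [4], its late-time counterpart [5] and the Andreev–Altshuler formula [6] predict a spectral form factor (SFF) that depends only on the eigenvalues of the rate matrix. Many different networks share these eigenvalues. For example, the $4\times4$ rook's graph and the Shrikhande graph do. Our primary result is that the exact statistics have no such ambiguity.

**Theorem 1.** *For the ensemble (1), the eigenvalues of $\mathcal H$ converge as $N\to\infty$ to a stationary point process whose law depends only on the network. Two networks give the same law if and only if they differ by a relabeling of the sectors.*

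**Theorem 2.** *Let $\mathcal K_\delta$ be the compact set of networks, up to relabeling, with $w_i\ge\delta$ and $g_{ij}\le1/\delta$. There is an estimator that uses only the eigenvalues in $[-L,L]$ of one sample of $\mathcal H$ and has the following property. For every network in $\mathcal K_\delta$, it converges in probability to that network as $N\to\infty$ and then $L\to\infty$.*

Earlier rigorous work on coupled blocks concerns the direct problem. It includes the derivation of the sigma model [7], the two sides of the chaos transition [8], and the critical law of one-dimensional block band matrices [9]. The closest inverse theorem we know is that of Gutkin and Smilansky [10], who recover a quantum graph from its exact spectrum when its bond lengths are rationally independent.

For generic sector sizes there is a similar shortcut here, because each sector is marked by its own Heisenberg time. The difficulty lies with equal sizes, as in the BRP model or a regular array of grains. Every observable is then a symmetric sum over sectors that carry no marks. We overcome this by showing that the statistics determine certain multivalued functions whose monodromy singles out one sector.

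The remainder of the paper proceeds as follows. Section 2 constructs the limit, using Efetov's method [11] in Dyson–Maleev coordinates [12]. Section 3 computes its leading singularities, which come from saddle points of Andreev–Altshuler type. Section 4 represents them by vertex operators, in the spirit of bosonization [13,14], and gives the monodromy argument. Section 5 reconstructs the network by the individualization and refinement strategy of graph isomorphism testing; its final list of cases resembles that of [15]. One exceptional family of graphs is treated in the Appendix.

## 2 Construction of the local statistics

In this section we replace $V$ by $\sqrt\theta\,V$ with $0\le\theta\le1$. We show that suitable observables are analytic in $\theta$ in the limit, and we compute their Taylor series. Constants $C$ do not depend on $N$, on $\theta$, or on the orders $r$ and $k$ below.

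### 2.1 The resolvent bound

Let $\Pi_i$ project onto sector $i$. Put $G=(z-\mathcal H)^{-1}$, $m_i=\operatorname{tr}\Pi_iG$, $m=\sum_im_i$ and $\eta=|\operatorname{Im}z|$.

The matrix $Y=\mathcal H+NpE$ has centered entries with variances $s_{ij}=\delta_{ij}N^2p^2/M_i+\theta\Lambda_{ij}^2$, and $\operatorname{tr}\Pi_iYG=(z+NpE)m_i-M_i$. Multiply this identity by $F=\bar m_i^2|m_i|^{2r-4}$, with $r\ge2$. Gaussian integration by parts gives

$$\mathbb E\Big[\Big((z+NpE)m_i-M_i-\sum_js_{ij}m_im_j\Big)F\Big]=\mathbb E\sum_j s_{ij}\sum_{x\in i,\,y\in j}G_{yx}\frac{\partial F}{\partial Y_{yx}}.$$

We have $\partial m_i/\partial Y_{yx}=(G\Pi_iG)_{xy}$, $\|G\|\le1/\eta$ and $\|G\|_{\rm HS}^2\le|m|/\eta$. The right side is therefore at most $CNr\eta^{-2}\,\mathbb E|m||m_i|^{2r-3}$ in modulus. Also $s_{ii}\ge N/C$, while $s_{ij}\le C$ for $j\neq i$.

By Hölder's inequality, $\rho=\max_i\|m_i\|_{L^{2r}}$ satisfies $\rho^2\le C[(1+|z|/N)\rho+1+\rho^2/N+r/\eta^2]$. For large $N$ this gives

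$$\|m_i(z)\|_{L^{2r}}\le C\big(1+|z|/N+\sqrt r/\eta\big). \tag{3}$$

### 2.2 Analyticity in the coupling

For $\varphi\in C_c^\infty(\mathbb R)$ let $\hat\varphi(z)=\int\varphi(t)e^{-2\pi itz}dt$, and define

$$L_\pm(\varphi)=\int_{\operatorname{Im}z=\pm\eta}\hat\varphi(z)m(z)\,dz=\mp2\pi i\int_{\pm t>0}\varphi(t)\operatorname{tr}e^{-2\pi it\mathcal H}\,dt. \tag{4}$$

This does not depend on $\eta>0$. Let $F_N(\theta)$ be the expectation of a product of $n$ such observables. Differentiating in $\theta$ inserts the operator

$$\Delta=\frac12\sum_{i,j}\Lambda_{ij}^2\sum_{x\in i,\,y\in j}\frac{\partial^2}{\partial\mathcal H_{xy}\,\partial\mathcal H_{yx}}.$$

Applied to a product of traces containing $d$ resolvents, $\Delta$ produces at most $Cd(d+1)$ terms. Each has two more resolvents and at most one more trace.

A trace of $\ell$ resolvents and sector projections is at most $\eta^{1-\ell}\bar\mu$ in modulus, where $\bar\mu=\sum_{a,i}|m_i(z_a)|$. Hence, for $\eta\ge1$,

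$$\Big|\Delta^k\prod_am(z_a)\Big|\le C^k(n+2k)!\,\eta^{-k}(1+\bar\mu)^{n+k}.$$

Now choose $\eta=k$. On this line $\hat\varphi$ decays rapidly and has $L^1$ norm at most $C^{k+1}$. Equation (3) then yields

$$\limsup_{N\to\infty}\ \sup_{0\le\theta\le1}|F_N^{(k)}(\theta)|\le C^{k+1}k!. \tag{5}$$

Thus $(F_N)$ is precompact in $C^\infty[0,1]$, and each limit point is analytic. It suffices to find the limiting Taylor series at $\theta=0$.

### 2.3 The generating function

Take points $z_1,\dots,z_n$ with distinct nonzero imaginary parts, and write $z_{ab}=z_a-z_b$. Call a point *upper* or *lower* according to its half-plane. For supermatrices $X_i$ near

$$X=\operatorname{diag}(z_1,\dots,z_n\,|\,z_1+\sigma_1,\dots,z_n+\sigma_n)$$

define $\Phi=\operatorname{sdet}(\sum_iX_i\otimes\Pi_i-1\otimes\mathcal H)^{-1}$. At $X_i=X$, the derivative $\partial_{\sigma_1}\cdots\partial_{\sigma_n}\Phi|_{\sigma=0}$ equals $\prod_am(z_a)$.

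Write $\Phi$ as a Gaussian integral over supervectors $\Psi_x$, and let $R_i=\sum_{x\in i}\Psi_x\bar\Psi_x$. Then $\Delta$ inserts $\frac12\sum_{i,j}\Lambda_{ij}^2\operatorname{str}R_iR_j$. Consequently

$$\Delta\Phi=\frac12\sum_{i,j}\Lambda_{ij}^2\operatorname{str}(\partial_i\partial_j)\,\Phi, \tag{6}$$

where $\partial_i$ is defined by $\partial_ie^{\operatorname{str}X_iR}=Re^{\operatorname{str}X_iR}$.

At $\theta=0$ the expectation of $\Phi$ factorizes over the sectors. To state the limit of one factor, call the bosonic coordinate at $a$ positive if $a$ is upper, and negative otherwise. A *polarization* assigns signs to the fermionic coordinates so that there are equally many positive fermions and positive bosons.

We encode a polarization by charges $q_a$, equal to the number of positive bosons minus the number of positive fermions at $a$. Thus $q_a\in\{0,1\}$ at upper points, $q_a\in\{0,-1\}$ at lower points, and $\sum_aq_a=0$. Let $X^\pm$ be the corresponding blocks of $X$, let $x_\alpha$ be its diagonal entries, and put $\kappa=E/2p$. For a block of relative size $w$, the factor converges locally uniformly to

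$$e^{-\kappa w\operatorname{str}X}\sum_qe^{i\pi w(\operatorname{str}X^+-\operatorname{str}X^-)}\prod_{\alpha\ \rm pos.}\ \prod_{\beta\ \rm neg.}(x_\alpha-x_\beta)^{\mp1}. \tag{7}$$

The exponent is $-1$ if $\alpha$ and $\beta$ have the same parity, and $+1$ otherwise.

Equation (7) is the scaling limit of the ratio formula for Haar unitary matrices [16]. It applies to the GUE because both characteristic polynomials converge in law to the same random entire function, up to an explicit exponential factor ([17] and [18, Theorem 1.6]). Uniform integrability follows from (3) for the GUE, and from the formula with $2n$ ratios in the unitary case.

The factor depends only on the eigenvalues of $X$. Its derivatives in all directions therefore converge as well, wherever these eigenvalues are distinct.

We next write each term of (7) as a formal Gaussian integral. In the block decomposition given by $q$, set

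$$Q=\begin{pmatrix}1-cb&c\\ b-bcb&bc\end{pmatrix},\qquad Q^2=Q,\qquad \operatorname{str}Q=0.$$

For diagonal $X$,

$$i\pi w\operatorname{str}X(2Q-1)=i\pi w(\operatorname{str}X^+-\operatorname{str}X^-)-\sum_{\alpha,\beta}u_{\alpha\beta}n_{\alpha\beta},$$

where $u_{\alpha\beta}=2\pi iw(x_\alpha-x_\beta)$ and $n_{\alpha\beta}=\pm c_{\alpha\beta}b_{\beta\alpha}$ are the monomials of $\operatorname{str}cb$. We call $(b_{\beta\alpha},c_{\alpha\beta})$ a *mode* and $u_{\alpha\beta}$ its *mass*.

Define the integral mode by mode. Monomials with unequal powers of $b$ and $c$ integrate to zero, and

$$\int n^\ell e^{-un}=\frac{\ell!}{u^{\ell+1}}\quad\text{(even mode)},\qquad \int e^{-un}=u,\quad\int ne^{-un}=-1\quad\text{(odd mode)}. \tag{8}$$

These rules annihilate total derivatives. For diagonal $X$, the integral of $e^{i\pi w\operatorname{str}X(2Q-1)}$ is the summand in (7).

The same identity holds as a Taylor series in all entries of $X$. Indeed, infinitesimal conjugation of $Q$ by a supermatrix $\xi$ is the polynomial vector field

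$$\dot b=\xi_{-+}+\xi_{--}b-b\xi_{++}-b\xi_{+-}b,\qquad \dot c=(\xi_{++}+\xi_{+-}b)c-c(\xi_{--}-b\xi_{+-})-\xi_{+-}.$$

Its divergence vanishes, because $\partial\dot b/\partial b$ and $\partial\dot c/\partial c$ are negative transposes for the pairing $\operatorname{str}cb$. The integral is therefore conjugation invariant. Near a matrix with distinct eigenvalues it is determined by its restriction to diagonal matrices.

Under the integral, $\partial_i$ becomes $2\pi iw_iQ_i$ plus a scalar. Since $\operatorname{str}Q_i=\operatorname{str}1=0$, the operator in (6) becomes $-\sum_{i<j}g_{ij}\operatorname{str}Q_iQ_j$.

Center the resolvent by $\tilde m(z)=m(z)-\kappa+i\pi\operatorname{sgn}\operatorname{Im}z$, and use Cauchy's formula to differentiate at $\sigma=0$. The limiting Taylor series of $\mathbb E\prod_a\tilde m(z_a)$ is then

$$\partial_{\sigma_1}\cdots\partial_{\sigma_n}\Big|_{0}\ \sum_{q}e^{2\pi i\,\omega\cdot(z+\sigma)}\int\exp\Big(-\sum_{i,\alpha,\beta}u^i_{\alpha\beta}n^i_{\alpha\beta}-\theta\sum_{i<j}g_{ij}\operatorname{str}Q_iQ_j\Big). \tag{9}$$

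Here each sector has its own polarization $(q_{ia})_a$. We write

$$S_a=\{i:q_{ia}\ne0\},\qquad \nu_a=(q_{ia})_i=\pm1_{S_a},\qquad \omega_a=\pm w_{S_a},\qquad w_S=\sum_{i\in S}w_i,$$

with the plus sign at upper points. We call $\omega$ the *frequency*.

### 2.4 The infinite matrix size limit

Modes within a single point are odd. All other modes have nonzero mass at $\sigma=0$, and their Gaussian normalization there is

$$\mathcal N_q=\prod_i\prod_{a<b}(2\pi w_iz_{ab})^{2q_{ia}q_{ib}}=\prod_a\prod_{i\in S_a}\frac1{2\pi w_i}\ \prod_{a<b}z_{ab}^{2\langle\nu_a,\nu_b\rangle}. \tag{10}$$

Up to a constant, this is a product of squared Cauchy determinants. It is thus a polynomial in the $1/z_{ab}$ of degree $\sum_a|S_a|$. Insertions of these modes, and source derivatives of their masses, multiply it by further factors $1/z_{ab}$.

The interaction in (9) has degree at most six in $(b,c)$. By (8), the coefficient of $\theta^k$ is a sum of terms $e^{2\pi i\omega\cdot z}$ times monomials in the $1/z_{ab}$ of degree $d\le3k+C$. For each $d$, the moduli of their coefficients add up to at most $C^{k+1}d!/k!$.

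If $\operatorname{Im}z_{ab}>0$, then $1/z_{ab}=-2\pi i\int_0^\infty e^{2\pi isz_{ab}}ds$. Each term is therefore the transform $\int e^{2\pi it\cdot z}\mu(dt)$ of a convolution of $d$ measures on rays, translated by $\omega$. The linear function $t\mapsto t\cdot\operatorname{Im}z$ is positive on all these rays. Hence the convolution has variation at most $(CR)^d/d!$ in a ball of radius $R$ about $\omega$.

It follows that the series converges for every $\theta$, locally in total variation, to a measure $K^{(n)}$. By (5), the joint moments of the centered observables (4) converge to $\int\prod_a\varphi_a(t_a)\,K^{(n)}(dt)$. From now on $\theta=1$.

The difference $L_-(\varphi)-L_+(\varphi)$ equals $2\pi i\operatorname{tr}\hat\varphi(\mathcal H)$, and the functions $\hat\varphi$ are dense in Schwartz space. Equation (3) gives sub-Gaussian bounds on the number of levels in a unit interval. The point process therefore converges, together with all moments of its Schwartz linear statistics. It depends only on $(P,w,g)$, and it is stationary because $\sum_a\omega_a=0$.

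The moments also factorize at large separation. Translate a group $A$ of the points by $R\to\infty$. The normalization (10) decays unless $\sum_{a\in A}\nu_a=0$. In that case all insertions of modes between the two groups tend to zero, and (9) splits into a product at each order in $\theta$. Our bounds are uniform in $R$, so the sum of the series factorizes too.

## 3 The Heisenberg-time singularities

### 3.1 The homogeneous components

Let $R_{\omega,d}(z)$ be the sum, over all orders in $\theta$, of the monomials of degree $d$ that multiply $e^{2\pi i\omega\cdot z}$ in (9). We claim that the law of the process determines every $R_{\omega,d}$.

By (4), the law determines $K^{(n)}$ away from the hyperplanes $t_a=0$. These hyperplanes carry no mass. A monomial containing some $1/z_{ab}$ has an absolutely continuous $t_a$-marginal, and any other monomial is concentrated on $t_a=\omega_a$. If $\omega_a=0$, the derivative in $\sigma_a$ always supplies a factor $1/z_{ab}$.

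Now subtract the expansions of two networks with the same law. Among the frequencies with a nonzero difference, choose one that minimizes $\omega\cdot\operatorname{Im}z$. No other frequency contributes near $t=\omega$. Under a dilation about $\omega$ by $\epsilon$, the measure of degree $d$ scales by $\epsilon^d$. Each degree must therefore vanish separately, a contradiction.

### 3.2 The leading amplitudes

We use four kinds of points:

- $n_-$ lower points of nonzero frequency;
- upper points of nonzero frequency;
- $n_0$ *free probes*, which are upper points of zero frequency;
- *attached probes*, which are upper points of zero frequency at positions $z_a+v_a$, with at most one for each point $a$ of the second kind.

A point and its attached probe form a *cluster*. Every other point is a cluster by itself. Choose $r_a\ge1$ if $a$ has an attached probe, and put $r_a=0$ otherwise. We extract from $R_{\omega,d}$ the Laurent coefficient of $\prod_av_a^{-r_a}$, with $d=2n_-+n_0+\sum_ar_a$.

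This coefficient has degree $2n_-+n_0$ in the inverse distances between clusters, which is the smallest degree possible. Indeed, (10) has degree $2\sum_{b\ \rm lower}|S_b|\ge2n_-$, and the source derivative of each free probe adds one. The contributing terms thus have three properties:

- Every lower set $S_b$ is a singleton.
- No mode between clusters is inserted.
- The derivative of a free probe at $z$ acts on the normalization, giving $-\sum_a\langle1,\nu_a\rangle/(z-z_a)$. All other source derivatives act within clusters.

When the modes between clusters are set to zero, each $Q_i$ is block diagonal and the integral factorizes. The constant part of $\operatorname{str}Q_iQ_j$ is $\frac12\sum_a|q_{ia}-q_{ja}|$. It gives each cluster the factor $e^{-\operatorname{cut}(S_a)/2}$, where

$$\operatorname{cut}(S)=\sum_{i\in S,\,j\notin S}g_{ij},\qquad d_i=\operatorname{cut}(\{i\}).$$

In a cluster with set $S$, only the sectors in $S$ have modes. The other $Q_j$ equal $0$ or $1$ there. The nonconstant part of $-\operatorname{str}Q_iQ_j$ therefore vanishes unless $i,j\in S$, in which case it is

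$$\operatorname{str}(c_i-c_j)(b_i-b_j)+\operatorname{str}c_i(b_i-b_j)c_j(b_i-b_j). \tag{11}$$

Let $W_S=\operatorname{diag}(w_i)_{i\in S}$. Let $L_S$ be the Laplacian of the couplings within $S$, and let $\tau(S)$ be the sum over spanning trees of $S$ of the product of their couplings.

Without a probe there is one odd mode per sector, so the quartic term in (11) vanishes. At an upper point the integral is $\det(-2\pi i\sigma W_S-L_S)$. By the matrix-tree theorem, the amplitude of the cluster, including its share of (10), is

$$\mathcal A_0(S)=\frac{(-1)^{|S|}\,2\pi i\,w_S}{\prod_{j\in S}2\pi w_j}\ \tau(S)\,e^{-\operatorname{cut}(S)/2}. \tag{12}$$

At a lower point it is $-\mathcal A_0(S)$.

With an attached probe, let $\mathcal A_r(S)$ be the coefficient of $v^{-r}$ in the amplitude. We need it only for $S=\{i,j\}$. Let $\sigma$ and $\sigma'$ be the sources of the point and of the probe.

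The integral vanishes at $\sigma=0$, since (11) is invariant under a common shift of the massless odd entries of $b$. Both source derivatives must therefore act on the integral. By (8), a term with $k_2$ quadratic and $k_4$ quartic vertices is proportional to $g_{ij}^{k_2+k_4}v^{-k_2-2k_4}$. The terms with $k_4=0$ come from

$$\det(-2\pi i\sigma W_S-L_S)\,\frac{\det(2\pi i(v-\sigma)W_S-L_S)}{\det(2\pi i(v+\sigma'-\sigma)W_S-L_S)}.$$

They add up to a nonzero multiple of $g_{ij}\operatorname{tr}(2\pi iv-W_S^{-1}L_S)^{-1}$. Consequently

$$\mathcal A_r(\{i,j\})=e^{-(d_i+d_j)/2}\,e^{g_{ij}}\,\pi_r(g_{ij}),\qquad r\ge1. \tag{13}$$

Here $\pi_r$ is a polynomial of degree exactly $r$ with $\pi_r(0)=0$, whose coefficients depend only on $w_i$ and $w_j$.

Up to an overall sign, the law thus determines

$$\sum_{(S_a)}\ \prod_a\mathcal A_{r_a}(S_a)\ \prod_{a<b}z_{ab}^{2\langle\nu_a,\nu_b\rangle}\prod_{\text{free probes }z}\ \sum_a\frac{\langle1,\nu_a\rangle}{z-z_a}. \tag{14}$$

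The indices $a,b$ run over the points of nonzero frequency. The sum is over sets with $w_{S_a}=|\omega_a|$ and $\sum_a\nu_a=0$ that are singletons at the lower points.

### 3.3 The spectral form factor

As a check, take $n=2$. Then $K^{(2)}$ has density $4\pi^2K(t)$ on the half-line $t_1=-t_2=t>0$, where $K$ is the SFF with Heisenberg time $1$. By (12), a connected set $S$ contributes a term beginning with

$$(-1)^{|S|}\Big(\frac{w_S\,\tau(S)}{\prod_{i\in S}w_i}\Big)^2e^{-\operatorname{cut}(S)}\,\frac{(t-w_S)_+^{2|S|-1}}{(2|S|-1)!}.$$

For two equal sectors, $g_{12}=\pi^2\Lambda^2$, and the leading singularities are $-2e^{-\pi^2\Lambda^2}(t-\frac12)_+$ and $\frac83\pi^4\Lambda^4(t-1)_+^3$. Both agree with the closed formula for $P=2$ in [1].

If the numbers $w_i$ and $w_i+w_j$ ($i<j$) are all distinct, the jumps of $K'$ give $w_i$ and $d_i$. The jumps of $K'''$ then give $g_{ij}e^{g_{ij}}$, and hence the network. The next two sections treat arbitrary sizes.

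## 4 The algebra of the leading singularities

### 4.1 Balanced families

We use the lattice vertex algebra of $\mathbb Z^P$ with bilinear form $2\langle\cdot,\cdot\rangle$ [14]. It has currents $h(x)=\sum_ix_ih_i$ and fields $\Gamma_\nu=\,:\!\exp(2\int h(\nu))\!:$, for $\nu\in\mathbb Z^P$, with

$$h(x)(z)\,\Gamma_\nu(z')\sim\frac{\langle x,\nu\rangle\,\Gamma_\nu(z')}{z-z'},\qquad h(x)(z)\,h(y)(z')\sim\frac{\langle x,y\rangle}{2(z-z')^2},$$

$$\Big\langle\prod_a\Gamma_{\nu_a}(z_a)\Big\rangle=\mathbf 1\Big[\sum_a\nu_a=0\Big]\prod_{a<b}z_{ab}^{2\langle\nu_a,\nu_b\rangle}. \tag{15}$$

The product $u_{(r)}u'$ is the coefficient of $(z-z')^{-r-1}$ in $u(z)u'(z')$.

For each $i$, the fields $h_i^3=h_i$ and $h_i^1\pm ih_i^2=\Gamma_{\pm1_i}$ are level-one $SU(2)$ currents. The field $:\!h_i^\alpha h_i^\alpha\!:$ is the same for $\alpha=1,2,3$ and is $SU(2)$ invariant. For a function $X$ on sets of sectors and a real symmetric matrix $C$, put

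$$e(X)=\sum_SX(S)\Gamma_{1_S},\qquad f(X)=\sum_SX(S)\Gamma_{-1_S},\qquad T^\alpha_C=\sum_{i,j}C_{ij}:\!h_i^\alpha h_j^\alpha\!:,\qquad T_C=T_C^3.$$

Fix two networks with the same law. From now on each function, matrix and field is a pair, with one component for each network, and operations act on both components. Call a family of such fields *balanced* if all its correlation functions agree in the two components. The vertex algebra generated by a balanced family is again balanced, because correlators of products are Laurent coefficients of correlators.

By (15), the expression (14) is a general correlator of $h(1)$ and the fields $e(\mathcal A_r1_{w_S=\omega})$ and $f(\mathcal A_01_{w_S=\omega,\,|S|=1})$. These fields are therefore balanced. Since $h(1)_{(0)}$ multiplies $\Gamma_{1_S}$ by $|S|$, we may also split them by cardinality. We obtain the balanced family

$$e(\mathcal A_r1_{w_S=\omega,\,|S|=s}),\qquad f(\mathcal A_01_{w_S=\omega,\,|S|=1})\qquad(r\ge0,\ s\ge1,\ \omega>0). \tag{16}$$

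### 4.2 Admissible functions and stress matrices

Let $\mathcal G$ be any balanced family that contains (16) and consists of finite linear combinations of the $\Gamma_\nu$. Let $\mathcal W$ be the vertex algebra it generates. Call $X$ *admissible* if $e(X)\in\mathcal W$, and call $C$ a *stress matrix* if $T_C\in\mathcal W$. We identify functions of pairs with symmetric matrices of zero diagonal, and write $\circ$ for the entrywise product.

**(a) Cells.** For functions $x,y$ of single sectors,

$$e(x)_{(0)}f(y)=2h(xy),\qquad h(x)_{(0)}e(y)=e(xy),\qquad h(x)_{(0)}f(y)=-f(xy).$$

Starting from (16) we obtain all odd powers of $e^{-d_i/2}1_{w_i=\omega}$. Interpolation gives $e(1),f(1)\in\mathcal W$. The admissible functions of single sectors therefore form a unital algebra, and for each such $x$ we have $h(x),f(x)\in\mathcal W$.

This algebra is spanned by the indicators of a partition of the sectors of both networks. We call the parts *cells*. Both $w_i$ and $d_i$ are constant on cells. The correlator $\langle e(1_U)f(1_U)\rangle$ shows that a cell $U$ has equally many sectors in each network, and we denote this number by $|U|$.

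**(b) Colors.** Applying $h(1_U)_{(0)}$ splits an admissible function according to the numbers $|S\cap U|$. Applying $f(1_U)_{(1)}$ shows that the row sums $\sum_{j\in U}X_{ij}$ of an admissible pair function are constant on cells.

Given two cells, possibly equal, a *color class* is the indicator of the pairs between them on which $g$ takes a given value. Color classes are admissible. For nonzero values this follows from (13) by interpolation. For the value zero, subtract the other classes from the constant function supplied by $e(1_U)_{(-1)}e(1_{U'})$. In particular, each color class has constant valencies, and these agree in the two networks.

**(c) Operations on stress matrices.** We have

$$(T_C)_{(1)}T_{C'}=T_{CC'+C'C},\qquad (T_C)_{(3)}T_{C'}=\tfrac12\operatorname{tr}CC',\qquad (T_C)_{(1)}\Gamma_\nu=\langle\nu,C\nu\rangle\Gamma_\nu.$$

Let $C$ be a stress matrix. The first identity shows that its spectral projections for nonzero eigenvalues are stress matrices. The second shows that $\operatorname{tr}C^2$ agrees in the two networks. The third shows that $C_{ii}$ is constant on cells, and that $C\circ X$ is admissible for every admissible pair function $X$.

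**(d) Different cells.** A color class $B$ between cells $U\ne U'$ is a stress matrix, because $f(1_U)_{(0)}f(1_{U'})_{(0)}e(B)=2T_B$.

**(e) Products.** Let $X,Y$ be real admissible functions on sets of size $s$. Define

$$\mathsf N_{ij}=\sum_{S\ni i,j}X(S)Y(S),\qquad \mathsf K_{ij}=\frac12\sum_{R\not\ni i,j}\big[X(R\cup i)Y(R\cup j)+Y(R\cup i)X(R\cup j)\big]\quad(i\ne j),$$

with $\mathsf K_{ii}=0$. The coefficient of $(z-z')^{2-2s}$ in $e(X)(z)f(Y)(z')$ comes from pairs of sets that coincide or differ in one element. After symmetrizing in $X$ and $Y$, it equals

$$2T^3_{\mathsf N}+T^1_{\mathsf K}+T^2_{\mathsf K}+\partial h(\operatorname{diag}\mathsf N). \tag{17}$$

The zero modes of $e(1)$ and $f(1)$ make $\mathcal W$ an $SU(2)$ module. It thus contains the component of (17) of each spin.

For any $C$, the spin-zero part of $T_C$ is $\frac13\sum_\alpha T_C^\alpha$. The spin-two part lies in the same multiplet as $e(C_{\rm off})$, where $C_{\rm off}$ is the off-diagonal part of $C$. The three components of (17) therefore show that $\sum_\alpha T^\alpha_{\mathsf N+\mathsf K}\in\mathcal W$, that $\operatorname{diag}\mathsf N$ is constant on cells, and that $(2\mathsf N-\mathsf K)_{\rm off}$ is admissible.

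We conclude that *$C=\mathsf N+\mathsf K$ is a stress matrix whenever $C_{\rm off}$ is admissible*. Its entries satisfy

$$C_{ii}+C_{jj}-2C_{ij}=\sum_{R\not\ni i,j}\big[X(R\cup i)-X(R\cup j)\big]\big[Y(R\cup i)-Y(R\cup j)\big]. \tag{18}$$

For $s=2$ we have $\mathsf N_{\rm off}=X\circ Y$. If $X$, $Y$ and $X\circ Y$ are admissible, then so is $\mathsf K$, and

$$\tfrac12(XY+YX)+X\circ Y\quad\text{is a stress matrix.} \tag{19}$$

In particular, $B^2+B$ is a stress matrix for every color class $B$.

### 4.3 The monodromy argument

Let $\Omega$ be a stress matrix that is an orthogonal projection. The operator $\partial_\Omega=(T_\Omega)_{(0)}$ preserves $\mathcal W$. It translates only the currents in the range of $\Omega$. For $\sum_a\nu_a=0$ and $z'$ near $z$,

$$\Big\langle\prod_a\big(e^{(z_a'-z_a)\partial_\Omega}\Gamma_{\nu_a}\big)(z_a)\Big\rangle=\prod_{a<b}z_{ab}^{2\langle\nu_a,\nu_b\rangle}\Big(\frac{z'_{ab}}{z_{ab}}\Big)^{2\langle\nu_a,\Omega\nu_b\rangle}. \tag{20}$$

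Apply this to $e(1)$ at $z_0$, $f(1)$ at $\tilde z_0$, and fields $u_1,\dots,u_n\in\mathcal G$. The resulting functions of $z'$ have the same Taylor series in the two networks. They therefore agree after any analytic continuation.

Move $z_0'$ along a closed loop that winds $k_a$ times around $z_a$ and does not wind around $\tilde z_0$. Then multiply by $(z_0-\tilde z_0)^2$ and let $\tilde z_0\to z_0$. We find that

$$\sum_{l}\Big\langle\prod_{a=1}^n(\gamma_l^{k_a}u_a)(z_a)\Big\rangle,\qquad \gamma_l\Gamma_\nu=e^{4\pi i(\Omega\nu)_l}\,\Gamma_\nu, \tag{21}$$

agrees in the two networks, where $l$ runs over the sectors.

Call the collection of all the summands in (21) for a fixed $l$ the *data of $l$*. A product of two such summands is a limit of a single one, obtained by moving two groups of points apart. Hence the sum over $l$ of any polynomial in the data agrees in the two networks.

There are only finitely many sectors, so polynomial interpolation shows that the two multisets of data coincide. For every sector $l$ of one network there is thus a sector $l'$ of the other with the same data. This says that applying $(\gamma_l^k,\gamma_{l'}^k)$ to $\mathcal G$, for all $k\in\mathbb Z$, gives a larger balanced family of the same form. For that family the function $j\mapsto e^{4\pi i\Omega_{lj}}$ is admissible.

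Now choose $\mathcal G$ with the largest possible number of cells. No such enlargement can split a cell. Therefore, in either network,

$$2\Omega(1_i-1_j)\in\mathbb Z^P\quad\text{whenever }i,j\text{ lie in the same cell.} \tag{22}$$

## 5 Reconstruction of the network

We keep the maximal family $\mathcal G$ and examine one network at a time.

### 5.1 The integrality constraint

Let $i\ne j$ lie in one cell, put $x=1_i-1_j$, and let $C$ be a stress matrix. For each spectral projection $\Omega$ of $C$, the vector $\psi=2\Omega x$ is integral and $\Omega_{ii}=\Omega_{jj}$. This follows from (c) and (22). For the kernel projection, subtract the other projections from the identity.

It follows that $\psi_i+\psi_j=0$ and $\psi_i-\psi_j=|\psi|^2/2$. Thus $\psi_i=|\psi|^2/4$ is an integer. The squared norms of these vectors add up to $8$, which leaves two possibilities:

- $x$ is an eigenvector of $C$;
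- $x+y$ and $x-y$ are eigenvectors of $C$, where $y$ has exactly two nonzero entries, both equal to $\pm1$ and both outside $\{i,j\}$.

In the second case $Cx\in\operatorname{span}(x,y)$ and

$$\langle x,Cx\rangle=\langle y,Cy\rangle. \tag{23}$$

Say that $l\notin\{i,j\}$ *separates* $i$ and $j$ if $C_{il}\ne C_{jl}$ for some stress matrix $C$. Apply the dichotomy to a generic linear combination of stress matrices. We find that

$$\text{two sectors in the same cell are separated by at most two sectors.} \tag{24}$$

### 5.2 The couplings between cells

Let $B$ be a color class between $U\ne U'$ that is neither empty nor complete. Suppose each sector of $U'$ has $k$ neighbors in $U$. By (d) and (24), counting separations of pairs in $U$ gives

$$|U'|\,k\,(|U|-k)\le|U|(|U|-1).$$

Hence $|U'|\le|U|$, and by symmetry equality holds. Then $k$ equals $1$ or $|U|-1$, so $B$ is a perfect matching or its complement. We call $U$ and $U'$ *partners*.

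Every pair in $U$ is now separated by its two matched sectors, and by no others. Thus $U$ has no second partner. If $|U|\ge3$, every color class between $U$ and $U'$ defines the same matching. So $g$ takes one value on a perfect matching and another value off it. This also holds for $|U|=2$.

The coupling is constant within a cell that has a partner. To see this, let $B'$ be a color class within $U$ and take $C=B+B'^2+B'$. The vector $y$ is then supported in $U'$, and (23) gives

$$0=\langle x,(B'^2+B')x\rangle=\#\{l\ne i,j:\ B'_{il}\ne B'_{jl}\}.$$

This holds for all $i\ne j$ in $U$, so $B'$ is constant.

### 5.3 The couplings within a cell

Let $|U|\ge6$, and let $J$ be the all-ones matrix on $U$. By (b) and (c), the level sets of a generic stress matrix divide the pairs in $U$ into regular graphs. By (24), their valencies $k_\alpha$ satisfy

$$\sum_{\alpha<\beta}k_\alpha k_\beta\le|U|-1=\sum_\alpha k_\alpha.$$

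Since $|U|-1\ge5$, there is either one level set, or two of which one is a perfect matching $M$.

**Case 1: all stress matrices restricted to $U$ lie in $\operatorname{span}(I,J)$.** We show that $g$ is constant on $U$.

Suppose there are at least three colors. Merge them into three nonempty classes $B_1,B_2,B_3$. By (19), $B_1^2+B_1$ is scalar on $1^\perp$. For $\alpha\ne\beta$, the matrix $B_\alpha B_\beta+B_\beta B_\alpha$ is a positive multiple of $J-I$, and hence a negative scalar on $1^\perp$.

On this subspace $B_1^2$ therefore commutes with $B_2$, and so does $B_1$. By symmetry, every product $B_\alpha B_\beta$ with $\alpha\ne\beta$ is a negative scalar. But then $B_1^2=(B_1B_2)(B_1B_3)(B_2B_3)^{-1}$ is negative, which is impossible.

Suppose there are exactly two colors, and let $B$ be one of them, with valency $k$. Then

$$B^2+B=(k-\mu)I+\mu J \tag{25}$$

for some integer $\mu$. The Appendix constructs a stress matrix outside $\operatorname{span}(I,J)$ in this situation. This contradiction completes Case 1.

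**Case 2: all stress matrices restricted to $U$ lie in $\operatorname{span}(I,J,M)$, and $M$ occurs.** Let $B$ be a color class. By (c), $M$ and $B\circ M$ are admissible. By (b), $B\circ M=\epsilon M$ with $\epsilon\in\{0,1\}$.

Write $i'$ for the sector matched to $i$. By (19), $B_{ij}+B_{i'j'}$ has the same value for all $j\notin\{i,i'\}$.

Suppose this value is $1$. Then $Z=2B+I-J+(1-2\epsilon)M$ is nonzero and anticommutes with $M$. Its row sums are constant, so $Z1=0$. Expanding $(2B+I)^2=4(B^2+B)+I$ shows that $Z^2\in\operatorname{span}(I,J,M)$.

Thus $Z^2$ is scalar on $\ker(M+I)$, which has dimension $|U|/2$. But $Z$ maps this space into $\ker(M-I)\cap1^\perp$, which has smaller dimension. The scalar is therefore zero. Since $Z$ is symmetric and exchanges the two eigenspaces of $M$, this forces $Z=0$, a contradiction.

The value is therefore $0$ or $2$. Hence $g$ is constant on the matching and constant off it.

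### 5.4 The isomorphism

Both networks have the structure just found, with equal cell sizes and equal color valencies. We choose a bijection cell by cell.

- For partners, choose any bijection that respects the two cells and the matching.
- For any other cell with $|U|\ge6$, choose one that respects the matching within the cell, if there is one.
- For $|U|\le5$, a coloring by regular graphs is determined up to isomorphism by its valencies. It is constant for $|U|\le3$. For $|U|=4$ it is a coloring of the three perfect matchings. For $|U|=5$ it is constant or consists of two complementary pentagons.

All remaining couplings depend only on the two cells involved, and $w$ is constant on cells. The resulting bijection preserves $w$ and $g$. Conversely, relabeling does not change the law. This proves Theorem 1. ∎

### 5.5 Estimation from one spectrum

Choose countably many products $F_1,F_2,\dots$ of smooth, compactly supported linear statistics whose means determine the law. These means are continuous on $\mathcal K_\delta$, because (3) and the series bounds of Section 2.4 are uniform there. By Theorem 1 they define an injective map on this compact set, so its inverse is continuous.

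Let $\bar F_{l,L}$ be the average of $F_l$ over those translates that fit in $[-L,L]$, or zero if none fit. Define the estimator as a measurable minimizer over $\mathcal K_\delta$ of

$$\sum_l2^{-l}\min\big(1,\ |\bar F_{l,L}-\mathbb E_{(P,w,g)}F_l|\big).$$

As $N\to\infty$ the averages converge in law to those of the limit process. As $L\to\infty$ these converge in $L^2$ to their means, by the factorization in Section 2.4. Continuity of the inverse now proves Theorem 2. ∎

## 6 Conclusion

For finitely many GUE sectors with Gaussian couplings at the critical scale, the local level statistics are a complete invariant of the network. The relaxation rates that govern the hydrodynamic ramp are only part of what the spectrum records. The Heisenberg-time singularities also fix which sector is coupled to which, even when all sectors have the same size and the same escape rate.

The proof does not decide whether the SFF alone suffices for equal sizes, and it gives no rate in Theorem 2. The factors $e^{-\operatorname{cut}(S)/2}$ suggest that this method needs very long spectra at strong coupling. Time-reversal invariant sectors, and networks that grow with $N$, are not covered.

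## Appendix

Here we finish Case 1. Suppose $g$ takes two values on $U$, that $|U|\ge6$, and that one color class $B$ satisfies (25). Nonadjacent sectors then have $\mu$ common neighbors, and adjacent ones have $\ell=\mu-1$. Put $r=k-\mu$.

For any two sectors, exactly $2r$ other sectors are adjacent to just one of them. Counting gives $k(|U|-1-k)=r(|U|-1)$. The value $r=0$ would make $B$ empty or complete, and $r=1$ would force $|U|=5$. Thus $r\ge2$.

Equation (25) holds in both networks. Indeed, the two components of $B^2+B$ have the same diagonal, row sums and Hilbert–Schmidt norm, by (b) and (c). Given the diagonal and row sums, this norm is minimal exactly when the off-diagonal entries are constant.

For a triple $S\subset U$, let $X_1,X_2,X_3$ be the elementary symmetric functions of its three edge indicators. Let $X_*$ be the number of its common neighbors. We first show that these four functions are admissible.

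The functions $1$ and $X_1$ come from normally ordered products of $e(1_U)$ and $e(B)$. The field $\sum_{i\ne j}B_{ij}\Gamma_{1_i-1_j}-2T_B$ belongs to the multiplet of $e(B)$. Through the product $(1)$ it acts on admissible functions by

$$(DX)(S)=\sum_{i\in S,\ j\notin S}B_{ij}\,X\big((S\setminus i)\cup j\big)-4X_1(S)X(S).$$

Using (25), $X_1^2=X_1+2X_2$ and $X_1X_2=2X_2+3X_3$, we find

$$DX_1=-12X_2+(k-6)X_1+6\mu,\qquad DX_2=3X_*-12X_3-12X_2+2\mu X_1.$$

The first identity shows that $X_2$ is admissible. On triples in $U$, the amplitude (12) is a nonzero multiple of

$$(g_{12}g_{13}+g_{12}g_{23}+g_{13}g_{23})\,e^{g_{12}+g_{13}+g_{23}}.$$

This is a combination of $1,X_1,X_2,X_3$. If $g$ equals $g'$ on edges and $g''$ on nonedges, the coefficient of $X_3$ is $3(g'e^{g'}-g''e^{g''})^2(e^{g'}-e^{g''})\ne0$. So $X_3$ is admissible, and the second identity gives $X_*$.

We now evaluate (18) for $X=X_2$ and $Y=X_*-2X_3$. Fix $i\ne j$, and put $\epsilon=B_{ij}$ and $\chi=B(1_i-1_j)$. Outside $\{i,j\}$, the vector $\chi$ equals $\pm1$ on two sets $D_\pm$ of size $r$ and vanishes elsewhere. There we also have $B\chi=-\chi$. Let $t$ be the number of edges inside $D_+$ or inside $D_-$.

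For $R=\{a,b\}$ disjoint from $\{i,j\}$, write $\nabla X=X(R\cup i)-X(R\cup j)$ and $u=B_{ia}B_{ib}-B_{ja}B_{jb}$. Then

$$\nabla X_2=u+B_{ab}(\chi_a+\chi_b),\qquad \nabla X_3=B_{ab}\,u,\qquad \nabla X_*=\sum_l\chi_lB_{la}B_{lb}.$$

Counting pairs of common neighbors, first for $l\in D_\pm$ and then for $l\in\{i,j\}$, gives

$$\sum_Ru\,\nabla X_*=2r\left[\binom\ell2-\binom{\mu-\epsilon}2\right]+2\epsilon\left[\binom\ell2-\binom{k-1}2\right]=-2r\ell-\epsilon\,r(r-1).$$

Adjacent sectors $a,l$ have $\ell$ common neighbors $b$, from which $i$ and $j$ must be removed. Therefore

$$\sum_RB_{ab}(\chi_a+\chi_b)\,\nabla X_*=\ell\sum_{a\ne i,j}\chi_a(B\chi)_a-2t=-2r\ell-2t.$$

There are $2r\ell-t$ edges $R$ with $u\ne0$, and the sum of $u(\chi_a+\chi_b)$ over them is $2r\ell$. Hence $\sum_R\nabla X_2\,\nabla X_3=4r\ell-t$.

Combining these three sums, the term $t$ cancels and (18) becomes

$$C_{ii}+C_{jj}-2C_{ij}=-12r\ell-r(r-1)B_{ij}.$$

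The matrix $C$ is supported on $U$, and its diagonal is constant there by (e). Thus $C_{\rm off}$ is a constant plus $\frac12r(r-1)B$, with the same coefficients in both networks. It is admissible, so $C$ is a stress matrix. Since $r\ge2$, it does not lie in $\operatorname{span}(I,J)$. ∎
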